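# Sharp lower bounds for conditional expectation predictors of the diffusion coefficient in the stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersson, Avelin, Garino, Ilmonen and Viitasaari recover a Lipschitz coefficient $\sigma$ in $Lu=\sigma(u)\dot W$ by regressing a statistic of $u$ on the value of $u$ at one point. We determine the limits of this method for the heat operator on $\mathbb R^d$. The noise is white in time, and in space it has covariance $|x|^{-\beta}$, $0<\beta<\min(2,d)$, or is white ($d=\beta=1$). Among statistics of an $h\times h^2$ grid that have polynomial size and are smooth at the scale of the increments, the best worst-case exponent of $h$ is exactly $1-\beta/2$. For the original predictor we find the worst-case error up to constants. With white noise its best exponent is $1/5$, so the previously stated exponent $2/9$ fails. For $C^1$ coefficients and constant initial data we also identify its leading bias in weak form.

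## 1. Introduction

This article concerns the recovery of the function $\sigma$ from a solution of $Lu=\sigma(u)\dot W$. The method of Andersson, Avelin, Garino, Ilmonen and Viitasaari [1] applies a finite difference version $L^h$ of $L$ to $u$ and integrates over a window of size $\varepsilon$. The result is squared and regressed on $u(x_0,t_0)$. This predictor is a population quantity, so its error is the part that no number of independent realizations removes. We ask how small that error can be made, by tuning $\varepsilon$ or by regressing an entirely different statistic.

Small increments of $u$ behave like Gaussian increments multiplied by $\sigma(u)$, see [6, 12]. This fact underlies the limit theory of power variations under multiplicative noise [3]. Estimation of the diffusivity under such noise is studied in [8], and information bounds for linear equations are given in [10]. For ordinary diffusions with smooth coefficients, Stanton [13] reduced the bias of conditional moment predictors by combining several lags, at a cost in variance analysed in [5]. For the present problem, [1] states all exponents below $2(2-\beta)/(12-\beta)$ for Riesz noise with $\beta<1$, and all exponents below $2/9$ for white noise. We know of no earlier lower bound for these predictors.

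We work with the heat operator, which is the prototype in [1]. Our main result is that $1-\beta/2$ is the optimal worst-case exponent over Lipschitz coefficients for a large class of grid statistics. The class contains all polynomials of bounded degree in polynomially many grid values with polynomially large coefficients. Within these size limits, higher order schemes, signed windows and extrapolation therefore meet the same barrier. We then find the exact order of the error of the predictor of [1]. For the heat operator this improves the Riesz rate, removes the restriction $\beta<1$, and disproves the white noise rate. Finally, we compute the leading bias for a fixed $C^1$ coefficient and constant initial data.

Section 2 states the results, and Section 3 compares them with the theorems and simulations of [1]. Section 4 collects auxiliary estimates. Sections 5 and 6 contain the proofs.

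## 2. Optimal rates for predictors of the diffusion function

Let $u$ be the mild solution on $\mathbb R^d\times[0,T]$ of
$$
Lu=\sigma(u)\dot W,\qquad L=\partial_t-\tfrac12\Delta,\qquad u(\cdot,0)=u_0, \tag{2.1}
$$
where $u_0$ is bounded and Lipschitz. The Gaussian noise is white in time. Its spatial covariance is $\gamma(x)=|x|^{-\beta}$ with $0<\beta<\min(2,d)$, or $\gamma=\delta_0$, in which case $d=\beta=1$. We put
$$
H=1-\beta/2\in(0,1).
$$
Fix $M>0$, and let $\Sigma$ be the set of non-negative $M$-Lipschitz functions with $\sigma(0)\le2$. Fix $z_0=(x_0,t_0)$ with $0<t_0<T$, and write $Y=u(z_0)$. A statistic $\Phi$, that is, a functional of $u$ not depending on $\sigma$, defines the predictor $\mathbb E[\Phi\mid Y]$. Its worst-case error is
$$
\mathcal R_p(\Phi)=\sup_{\sigma\in\Sigma}\big\|\mathbb E[\Phi\mid Y]-\sigma^2(Y)\big\|_p,\qquad 1\le p<\infty,
$$
where $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.

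We first consider statistics of the values of $u$ on the grid
$$
\mathcal G_h=(z_0+h\mathbb Z^d\times h^2\mathbb Z)\cap(\mathbb R^d\times[h^2,T]).
$$
Increments of $u$ between neighbouring grid points have size $h^H$.

**Definition 2.1.** Let $b\ge0$. A family $(\Phi_h)$ is *$b$-regular* if there are constants $A,C_0,C_1,\dots$ such that, for all small $h$, we can write $\Phi_h=F_h\big((u(z))_{z\in\mathcal Z_h}\big)$, where $z_0\in\mathcal Z_h\subset\mathcal G_h$, $\#\mathcal Z_h\le h^{-A}$, and $F_h$ is smooth with
$$
\sum_{z_1,\dots,z_m\in\mathcal Z_h}|\partial_{z_1}\cdots\partial_{z_m}F_h(v)|\le C_m\,h^{-A-bm}\big(1+\max_z|v_z|\big)^A,\qquad m\ge0. \tag{2.2}
$$
Here $\partial_z=\partial/\partial v_z$.

Thus a $b$-regular statistic is smooth at scale $h^b$, while its size may be any fixed power of $1/h$.

**Theorem 2.2.**

(i) *Let $b\ge H$ and let $(\Phi_h)$ be $b$-regular. For every $\kappa>b$ and all sufficiently small $h$,*
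$$
\mathcal R_1(\Phi_h)\ge h^\kappa .
$$

(ii) *For every $\kappa<H$ there is a $0$-regular family of squares of linear statistics such that $\mathcal R_p(\Phi_h)\le C_ph^\kappa$ for all $p<\infty$.*

*In particular, the optimal exponent among $H$-regular families is $H=1-\beta/2$.*

**Remark 2.3.** A polynomial of bounded degree in at most $h^{-A}$ grid values, whose coefficients have absolute sum at most $h^{-A}$, is $0$-regular and hence $H$-regular. An example is the whole-space version of the squared Riemann sum computed in [1, Section 3.2]. Averages of a smooth function with bounded derivatives of the normalized increments $h^{-H}(u(z)-u(z'))$ are also $H$-regular.

The proof uses (2.2), so part (i) is not a minimax bound over all measurable estimators. It says that a statistic of polynomial size whose regression has an exponent above $b\ge H$ cannot be smooth at scale $h^b$.

We next recall the predictor of [1]. Let $G(x,t)=p_t(x)1_{t>0}$, where $p_t$ is the heat kernel, and let $\bar u(\cdot,t)=p_t*u_0$. Let $B$ be the ball with centre $x_0$ and radius $\varepsilon$. Set
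$$
L^hf(x,t)=\frac{f(x,t+h^2)-f(x,t)}{h^2}-\sum_{j=1}^d\frac{f(x+2he_j,t)-2f(x+he_j,t)+f(x,t)}{2h^2},
$$
$$
\Phi_{\varepsilon,h}=\frac1{\widetilde m^2}\Big(\int_B\int_{t_0}^{t_0+\varepsilon}L^h(u-\bar u)(y,s)\,ds\,dy\Big)^2,\qquad \widehat\sigma^2_{\varepsilon,h}=\mathbb E[\Phi_{\varepsilon,h}\mid Y].
$$
The normalization $\widetilde m^2$ of [1] is the variance of
$$
h^{-2}\int_B\int_{t_0}^{t_0+\varepsilon}\int_s^{s+h^2}\!\!\int_{\mathbb R^d}G(y-x,s+h^2-r)\,W(dx,dr)\,ds\,dy .
$$
Put $\alpha=d+1-\beta\ge1$ and
$$
\omega(r)=\begin{cases}r^\alpha,&\alpha<2,\\ r^2\log(1/r),&\alpha=2,\\ r^2,&\alpha>2.\end{cases}
$$

**Theorem 2.4.** *For every $p\in[1,\infty)$ there are $c,C>0$ such that, whenever $\varepsilon\le c$ and $h\le c\varepsilon$,*
$$
c\big(\varepsilon^{H/2}+\omega(h/\varepsilon)\big)\le\mathcal R_p(\Phi_{\varepsilon,h})\le C\big(\varepsilon^{H/2}+\omega(h/\varepsilon)\big).
$$

The last result concerns one fixed coefficient. From now on $g=\sigma^2$.

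**Theorem 2.5.** *Let $u_0$ be constant, $\sigma\in\Sigma\cap C^1$ and $f\in C^1_b(\mathbb R)$. As $\varepsilon\to0$ and $h/\varepsilon\to0$,*
$$
\begin{aligned}
\mathbb E\big[f(Y)(\widehat\sigma^2_{\varepsilon,h}-g(Y))\big]={}&c_1\,\omega(h/\varepsilon)\,\mathbb E[(fg)(Y)]-c_2\,\varepsilon^H\,\mathbb E[(f'gg')(Y)]\\
&+o\big(\varepsilon^H+\omega(h/\varepsilon)\big),
\end{aligned} \tag{2.3}
$$
*where $c_1,c_2>0$ depend only on $d$ and $\beta$. If $\mathbb P(g'(Y)\ne0)>0$, then there is $c>0$, depending on $\sigma$, such that for all small $\varepsilon$ and $h/\varepsilon$,*
$$
\|\widehat\sigma^2_{\varepsilon,h}-\sigma^2(Y)\|_1\ge c\big(\varepsilon^H+\omega(h/\varepsilon)\big).
$$

## 3. Examples and discussion

### 3.1. The exponents

For $\varepsilon=h^\varrho$ with $0<\varrho<1$, Theorem 2.4 gives the exponent $\min\{\varrho H/2,(1-\varrho)\min(\alpha,2)\}$. Optimizing over $\varrho$ gives the third column below.

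| Noise | Stated in [1] | Predictor of [1], best $\varrho$ | $H$-regular statistics |
|---|---|---|---|
| white | $2/9$ | $1/5$ | $1/2$ |
| $d=1$, $\beta<1$ | $\frac{2(2-\beta)}{12-\beta}$ | $\frac{2-\beta}{5}$ | $\frac{2-\beta}2$ |
| $d\ge2$, $\beta\le d-1$ | $\frac{2(2-\beta)}{12-\beta}$ if $\beta<1$ | $\frac{2(2-\beta)}{10-\beta}$ | $\frac{2-\beta}2$ |
| $d=2$, $1<\beta<2$ | none | $\frac{(2-\beta)(3-\beta)}{14-5\beta}$ | $\frac{2-\beta}2$ |

The exponent in [1, Theorem 2.1] is exact for the window used there, but that window is not optimal.

In contrast, [1, Theorem 2.3] fails as stated. For white noise, $\sigma\equiv1$ and the prescribed window $\varepsilon=h^{8/9}$, formula (2.3) gives an error of exact order $h^{1/9}$. The discrepancy arises in the estimate of $U_2$ in [1, Section 6], where the spatial integral produces an additional factor $(s_1+s_2-2r)^{-1/2}$.

Smoothness of $\sigma$ gives only limited help. For white noise, no coefficient covered by the last assertion of Theorem 2.5 has an exponent above $1/3$.

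### 3.2. The shape of the bias

The simulations in [1] use white noise. For constant $\sigma$ they show a positive bias, which the authors describe as proportional to $(h/\varepsilon)\sigma^2$. This is the first term of (2.3).

They also show peaks of $\sigma^2$ that flatten and move to the right. If $Y$ has a smooth positive density $\pi$ and $g$ is smooth, the second term of (2.3) is the weak form of
$$
c_2\varepsilon^H\,\pi^{-1}(\pi g g')'.
$$
Formally, this lowers a symmetric non-degenerate peak and moves it by $-c_2\varepsilon^Hg\pi'/\pi$, towards the less frequently visited values. This agrees with the simulations and resembles the bias caused by measurement error in a regressor [2]. It is only an interpretation, since (2.3) is a weak expansion and the simulations use a bounded domain.

## 4. Preliminary estimates

Constants $c,C$ may depend on the fixed data and on the order of a moment or derivative. They never depend on $h$ or $\varepsilon$. For $z=(x,t)$ we write $[z]=|x|+|t|^{1/2}$ and $r\cdot z=(rx,r^2t)$. The *parabolic order* of $\partial_x^a\partial_t^k$ is $|a|+2k$.

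### 4.1. Walsh integrals and moments

Let $\|f\|_\gamma^2=\iint f(x)f(x')\gamma(x-x')\,dx\,dx'$. This norm is translation invariant and is monotone on non-negative functions. Hence $\|\,|f*k|\,\|_\gamma\le\|k\|_{L^1}\|f\|_\gamma$ for $f\ge0$. Also $\|p_t\|_\gamma=ct^{-\beta/4}$.

For predictable $\phi$ and $q\ge2$, the Burkholder–Davis–Gundy inequality gives
$$
\Big\|\int\phi\,dW\Big\|_q^2\le C\int\big\|x\mapsto\|\phi(x,r)\|_q\big\|_\gamma^2\,dr. \tag{4.1}
$$
By [4], (2.1) has a unique solution
$$
u(z)=\bar u(z)+\int G(z-w)\sigma(u(w))\,W(dw)
$$
with bounded moments. By (4.1) and Gronwall's lemma, the moment bounds are uniform over $\Sigma$.

**Lemma 4.1.** *Uniformly over $\Sigma$, we have $\|u(z)-u(z')\|_q\le C[z-z']^H$.*

*Proof.* We may assume $\ell=[z-z']\le1$. The increment of $\bar u$ is $O(\ell)$. By the mean value theorem,
$$
|p_{r+s}(x+y)-p_r(x)|\le C\ell r^{-1/2}p_{Cr}(x)\qquad\text{if } s\ge0,\ [(y,s)]=\ell,\ r\ge\ell^2. \tag{4.2}
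$$
For $r<\ell^2$ we bound the two kernels separately. By (4.1), the squared norm of the stochastic increment is at most
$$
C\int_0^{2\ell^2}r^{-\beta/2}dr+C\ell^2\int_{\ell^2}^\infty r^{-1-\beta/2}dr\le C\ell^{2H}.\qquad\square
$$

Let $(\mathcal F_t)$ be the filtration of the noise. Suppose that $X=X^-+\int_{r>t_0}\varphi\,\sigma(u)\,dW$, where $\varphi$ is deterministic and $X^-\in L^2(\mathcal F_{t_0})$. Conditioning first on $\mathcal F_{t_0}$ gives
$$
\begin{aligned}
\mathbb E[X^2\mid Y]={}&\mathbb E[(X^-)^2\mid Y]\\
&+\int_{t_0}^T\!\!\iint\mathbb E\big[\sigma(u(x,r))\sigma(u(x',r))\mid Y\big]\varphi(x,r)\varphi(x',r)\gamma(x-x')\,dx\,dx'\,dr.
\end{aligned} \tag{4.3}
$$

### 4.2. The Gaussian solution

Let $U$ be the solution for $\sigma\equiv1$. Put $\gamma_t=p_t*\gamma$ and $G^\gamma(x,t)=\gamma_t(x)1_{t>0}$.

Off the hyperplane $t=0$, derivatives of parabolic order $n$ of $G$ and $G^\gamma$ are bounded by $C[z]^{-d-n}$ and $C[z]^{-\beta-n}$, respectively. By homogeneity it suffices to check this for $[z]=1$. For the Riesz kernel, split $\gamma$ into an integrable part supported near the origin and a part with bounded derivatives.

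Define
$$
D(x,t)=\int_0^\infty\big(\gamma_r(0)-\gamma_r(x)1_{r>|t|}\big)\,dr.
$$
This function is continuous, even and positive off the origin, and $D(r\cdot z)=r^{2H}D(z)$. Thus $D(z)\asymp[z]^{2H}$. Off $t=0$, its derivatives of parabolic order $n\ge2$ are bounded by $C[z]^{2H-n}$. Moreover,
$$
D(0,t)=\gamma_1(0)|t|^H/H,\qquad 0\le D(x,t)-D(0,t)\le C|x|^{2H}. \tag{4.4}
$$
The isometry gives
$$
\operatorname{Cov}(U(x,t),U(x',t'))=\tfrac12D(x-x',t+t')-\tfrac12D(x-x',t-t'). \tag{4.5}
$$
Write $X_w=U(w)-U(z_0)$. By (4.5),
$$
\operatorname{Var}X_w=D(w-z_0)+S(w), \tag{4.6}
$$
where $S(x,t)=\frac12D(0,2t)+\frac12D(0,2t_0)-D(x-x_0,t+t_0)$. The function $S$ is smooth near $z_0$ and is $O([w-z_0]^2)$.

The next lemma is the standard bump function argument for local nondeterminism; see [11], and [7] for the heat equation.

**Lemma 4.2.** *Let $z=(x,t)$ and $0<r^2\le t$. There is a Wiener integral $\Xi_{z,r}$ such that $\|\Xi_{z,r}\|_2\le Cr^{-H}$, $\operatorname{Cov}(\Xi_{z,r},U(z))=1$, and $\operatorname{Cov}(\Xi_{z,r},U(w))=0$ whenever $[w-z]\ge r$.*

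*Proof.* Fix $\psi\in C_c^\infty(\{[\zeta]<1\})$ with $\psi(0)=1$, and put $\psi_r(w)=\psi(r^{-1}\cdot(w-z))$. Define $\phi$ by its spatial Fourier transform $\hat\phi=\widehat{L\psi_r}/\hat\gamma$, where $\hat\gamma(\xi)=c|\xi|^{\beta-d}$. Let $\Xi_{z,r}=\int\phi\,dW$. By scaling, its variance is
$$
c\iint|\widehat{L\psi_r}|^2|\xi|^{d-\beta}\,d\xi\,dt=Cr^{\beta-2}.
$$
Its covariance with $U(w)$ is $(G*L\psi_r)(w)=\psi_r(w)$. $\square$

## 5. Proof of Theorem 2.2

### 5.1. The idea of the lower bound

We test the predictor on the coefficients
$$
\sigma(v)=1+\frac\eta\lambda\cos(\lambda v+\vartheta),\qquad \vartheta\in\{0,\pi/2\}, \tag{5.1}
$$
which belong to $\Sigma$ if $\lambda\ge1$ and $|\eta|\le\min(1,M)$. An accurate predictor must reproduce their oscillation, so its normalized derivative $R(\lambda)$ at $\eta=0$ must be close to one.

When $\lambda$ is large, only the noise very near $z_0$ contributes to $R(\lambda)$, and the grid sees little of that noise. This alone does not make $R(\lambda)$ small, because the statistic may have large coefficients. We therefore expand $R(\lambda)$ in powers of $1/\lambda$ and combine several frequencies to cancel the powers. The constant term that remains is a fixed multiple of the bias at $\sigma\equiv1$, which must be small.

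### 5.2. Two propositions and the proof of part (i)

Fix $\nu\in(0,1)$ and let $\lambda\in I_h=[h^{-b-\nu},2h^{-b-\nu}]$. Write $\mathcal Z=\mathcal Z_h$, $F=F_h-1$ and $F(U)=F((U(z))_{z\in\mathcal Z})$. With $\nabla_z=\partial_z-i\lambda1_{z=z_0}$, define
$$
R(\lambda)=\frac12\operatorname{Re}\sum_{z,z'\in\mathcal Z}\int_{\mathbb R^d\times[0,T]}G(z-w)G^\gamma(z'-w)\,\mathbb E\big[e^{i\lambda X_w}\nabla_z\nabla_{z'}F(U)\big]\,dw. \tag{5.2}
$$
Each kernel $G(z-\cdot)G^\gamma(z'-\cdot)$ is non-negative and has integral $\operatorname{Cov}(U(z),U(z'))\le C$.

**Proposition 5.1.** *For $\lambda\in I_h$, we have $|R(\lambda)-1|\le Ch^{-b-2\nu}\mathcal R_1(\Phi_h)+Ch$.*

**Proposition 5.2.** *There are $k\ge1$ and positive numbers $\theta,a_1,\dots,a_k$, independent of $h$, and numbers $r_1(h),\dots,r_k(h)$ such that, uniformly in $\lambda\in I_h$,*
$$
R(\lambda)=-\theta\,\mathbb EF(U)+\sum_{j=1}^kr_j(h)\lambda^{-a_j}+O(h).
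$$

*Proof of Theorem 2.2(i).* Define weights $s_0,\dots,s_k$ by
$$
\sum_{l=0}^ks_lx^l=\prod_{j=1}^k\frac{x-2^{-a_j/k}}{1-2^{-a_j/k}},
$$
and put $\lambda_l=2^{l/k}h^{-b-\nu}$. The weights do not depend on $h$. They satisfy $\sum_ls_l=1$ and $\sum_ls_l\lambda_l^{-a_j}=0$ for each $j$. Proposition 5.2 therefore gives
$$
\sum_ls_lR(\lambda_l)=-\theta\,\mathbb EF(U)+O(h).
$$
Since $1\in\Sigma$, we have $|\mathbb EF(U)|\le\mathcal R_1(\Phi_h)$. Proposition 5.1 now yields
$$
1\le Ch^{-b-2\nu}\mathcal R_1(\Phi_h)+Ch.
$$
It remains to choose $\nu$ with $b+2\nu<\kappa$. $\square$

### 5.3. Proof of Proposition 5.1

Let $u$ have the coefficient (5.1). Put $\Theta=\lambda U+\vartheta$ and $y=\lambda(u-U)$. Then
$$
y(z)=\eta\int G(z-w)\cos(\Theta(w)+y(w))\,W(dw).
$$
We claim that there are predictable fields $y_j$, independent of $\eta$, such that
$$
\|y_j(z)\|_q\le C,\qquad\Big\|y(z)-\sum_{j=1}^m\eta^jy_j(z)\Big\|_q\le C|\eta|^{m+1} \tag{5.3}
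$$
for all $m\ge0$ and $q\ge2$, uniformly in $z$ and $\lambda$.

For $m=0$ this follows from (4.1). Suppose it holds for $m$. Taylor's formula writes $\cos(\Theta+y)$ as a polynomial of degree $m$ in $\eta$, with predictable coefficients bounded in every $L^q$, plus an $O(|\eta|^{m+1})$ remainder. Inserting this into the equation and applying (4.1) proves the claim for $m+1$. In particular,
$$
y_1(z)=\int G(z-w)\cos\Theta(w)\,W(dw).
$$

Consider
$$
B_\vartheta(\eta)=\mathbb E\big[(\Phi_h-\sigma^2(Y))\cos(\lambda Y+\vartheta)\big].
$$
Conditioning on $Y$ shows that $|B_\vartheta(\eta)|\le\mathcal R_1(\Phi_h)$ for $|\eta|\le h^\nu$ and small $h$. With $\mathsf c=\cos(\Theta(z_0)+y(z_0))$, the integrand is
$$
F(U+y/\lambda)\,\mathsf c-2\eta\lambda^{-1}\mathsf c^2-\eta^2\lambda^{-2}\mathsf c^3.
$$
Since $\lambda\ge h^{-b}$, its derivatives of any fixed order in $(y(z))_{z\in\mathcal Z}$ have absolute sum at most
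$$
Ch^{-A}\big(1+\max_{\mathcal Z}|U|+\max_{\mathcal Z}|y|\big)^A.
$$

Apply Taylor's formula in $y$ and insert (5.3). The remainder is bounded by $Ch^{-A}|\eta|^{m+1}$ times a sum of products of maxima over $\mathcal Z$ of variables with bounded moments. We have $\|\max_z|V_z|\|_n\le h^{-A/n}\max_z\|V_z\|_n$. By Hölder's inequality, a product of $n$ such maxima therefore has expectation at most $Ch^{-A}$.

Hence $B_\vartheta$ differs from a polynomial of degree at most $m$ by at most $C_mh^{-2A}|\eta|^{m+1}$. Markov's inequality for the derivative of a polynomial on $[-h^\nu,h^\nu]$ gives
$$
\lambda|B_\vartheta'(0)|\le C_m\lambda h^{-\nu}\big(\mathcal R_1(\Phi_h)+h^{\nu(m+1)-2A}\big). \tag{5.4}
$$
We fix $m$ so large that the second term contributes $O(h)$.

To identify the derivative, put $F_\vartheta(v)=F(v)\cos(\lambda v_{z_0}+\vartheta)$. Then
$$
\lambda B'_\vartheta(0)=\sum_z\mathbb E[\partial_zF_\vartheta(U)\,y_1(z)]-2\,\mathbb E\cos^2\Theta(z_0).
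$$
The duality between the Malliavin derivative and the stochastic integral [9, Section 1.3] turns the sum into
$$
\sum_{z,z'}\int G(z-w)G^\gamma(z'-w)\,\mathbb E\big[\partial_z\partial_{z'}F_\vartheta(U)\cos\Theta(w)\big]\,dw.
$$
The average of $\cos(\lambda v_{z_0}+\vartheta)\cos\Theta(w)$ over the two phases is $\frac12\operatorname{Re}e^{i\lambda(U(w)-v_{z_0})}$. The average of $\lambda B_\vartheta'(0)$ is therefore $R(\lambda)-1$, and (5.4) completes the proof. $\square$

### 5.4. Proof of Proposition 5.2

We first describe what the grid reveals about increments near $z_0$. Let $\mathcal V\subset L^2(\mathbb P)$ be the span of $U(z)-\bar u(z)$, $z\in\mathcal Z$, and let $P$ be the orthogonal projection onto $\mathcal V$. Write $z=z_0+h\cdot n_z$ with $n_z\in\mathbb Z^{d+1}$.

Let $\mathcal C=\{(x,t):|x|\le\frac12,\ |t|\le\frac14\}$. We call a real or $\mathcal V$-valued function on $\mathcal C$ *tame* if it and each of its derivatives are bounded on both halves $\mathcal C\cap\{t>0\}$ and $\mathcal C\cap\{t<0\}$, uniformly in $h$.

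For $z\ne z_0$ and $\xi\in\mathcal C$, we have $[n_z-\xi]\ge[n_z]/2$. The time component of $n_z-\xi$ has constant sign on each half. Thus $G(n_z-\cdot)$ and $G^\gamma(n_z-\cdot)$ are tame, uniformly in $z\neq z_0$.

**Lemma 5.3.** *For $\xi\in\mathcal C$,*
$$
h^{-H}PX_{z_0+h\cdot\xi}=D(\xi)Q_0+Q(\xi),
$$
*where $Q_0\in\mathcal V$, $\|Q_0\|_2\le C$, the function $Q$ is tame, and $\|Q(\xi)\|_2\le C[\xi]$.*

*Proof.* Put $Q_0=-\frac12h^HP\Xi_{z_0,h}$ and define $Q$ by the identity. By Lemmas 4.1 and 4.2, $Q_0$ and $Q$ are bounded. Also $Q$ is continuous and $Q(0)=0$.

Let $V=\sum_zk_z(U(z)-\bar u(z))$ have norm one. Lemma 4.2 gives $k_z=\mathbb E[V\Xi_{z,h}]$, so $|k_z|\le Ch^{-H}$. Write $z=(x_z,t_z)$ and $(x,t)=z_0+h\cdot\xi$. By (4.5),
$$
\mathbb E[VQ(\xi)]=\text{const}+\frac{h^{-H}}2\sum_zk_zD(x_z-x,t_z+t)-\frac{h^H}2\sum_{z\ne z_0}k_zD(n_z-\xi).
$$
The singular term for $z=z_0$ has been removed by $Q_0$. Since $t_z+t\ge t_0/2$, a derivative in $\xi$ of parabolic order $n\ge2$ is bounded on either half by
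$$
Ch^{n-2H-A}+C\sum_{z\ne z_0}[n_z]^{2H-n}.
$$
This is bounded when $n\ge\max(A+2,d+4)$. On a bounded convex domain, intermediate derivatives are controlled by the supremum of the function and of its derivatives of a fixed higher order. All derivatives are therefore bounded, uniformly in $V$. This proves tameness, and the last bound follows from $Q(0)=0$. $\square$

*Proof of Proposition 5.2.* Below, $A'$ denotes exponents that depend only on $A$ and $b$. Set
$$
\delta=\lambda^{-1/H},\qquad \tau=\delta/h\le h^\nu,\qquad w=z_0+\delta\cdot\zeta,\qquad\langle\zeta\rangle=(1+[\zeta])^{2/(1-H)}.
$$
We split (5.2) according to whether $\zeta$ belongs to $\mathcal N=\{\langle\zeta\rangle\le\tau^{-1/2}\}$.

*Step 1: the complement of $\mathcal N$.* For small $h$, we have here
$$
[w-z_0]\ge r:=\tfrac12\delta\tau^{-(1-H)/4},\qquad r\le h.
$$
The Cameron–Martin shift associated with $\Xi=\Xi_{z_0,r}$ moves $U(z_0)$ and fixes $U(w)$ and all other grid values. Hence, for $\Psi=\nabla_z\nabla_{z'}F$ and real $s$,
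$$
e^{i\lambda s}\,\mathbb E[e^{i\lambda X_w}\Psi(U)]=\mathbb E\big[e^{i\lambda X_w}\Psi(U+s1_{\{z_0\}})\,e^{-s\Xi-s^2\|\Xi\|_2^2/2}\big].
$$
Differentiating $m$ times at $s=0$ and using (2.2) gives
$$
|\mathbb E[e^{i\lambda X_w}\Psi(U)]|\le C_mh^{-A'}\big(\lambda^{-1}h^{-b}+\lambda^{-1}r^{-H}\big)^m.
$$
Now $\lambda^{-1}h^{-b}\le h^\nu$ and $\lambda^{-1}r^{-H}\le2\tau^{H(1-H)/4}$. Taking $m$ large, this region contributes $O(h)$ to (5.2).

*Step 2: expansions on $\mathcal N$.* Let $\mathcal E=\{jH+l(1-H):j,l\in\mathbb N_0\}$. This set is locally finite and closed under addition, and it contains $\mathbb N_0$ and $\beta$.

Say that a random function $f(\zeta,\tau)$ is *expandable* if there are $f_a(\zeta)$, $a\in\mathcal E$, independent of $\tau$, such that
$$
\|f_a(\zeta)\|_q\le C\langle\zeta\rangle^a\ \text{ on }\mathbb R^{d+1},\qquad \Big\|f-\sum_{a<J}\tau^af_a\Big\|_q\le C(\tau\langle\zeta\rangle)^J\ \text{ on }\mathcal N
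$$
for all $J$ and $q$. The coefficients may depend on $h$, but the constants may not. We ignore the null set where the time component of $\zeta$ vanishes.

Since $\tau\langle\zeta\rangle\le1$ on $\mathcal N$, sums, products and expectations of expandable functions are expandable. If $f_0=0$ and $\operatorname{Re}f$ is bounded, Taylor's formula shows that $e^f$ is expandable with constant term $1$.

For small $h$ and $\zeta\in\mathcal N$, we have $\tau\cdot\zeta\in\mathcal C$. If $\phi$ is tame, Taylor's formula on each half of $\mathcal C$ shows that $\phi(\tau\cdot\zeta)$ is expandable. The coefficient of $\tau^n$ is $O([\zeta]^n)$ in every $L^q$, since elements of $\mathcal V$ are Gaussian.

If also $\phi(\xi)=O([\xi]^j)$ with $j\in\{1,2\}$, then $\tau^{-jH}\phi(\tau\cdot\zeta)$ is expandable with constant term zero. Indeed, for $n\ge j$ we have $n-jH\in\mathcal E$ and $n-jH\ge n(1-H)$.

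*Step 3: the oscillating factor.* Gaussian conditioning and (4.6) give
$$
\mathbb E\big[e^{i\lambda X_w}\mid U(z),\,z\in\mathcal Z\big]=e^{-D(\zeta)/2}e^{f},
$$
where
$$
f=i\lambda\mathbb EX_w+i\lambda PX_w+\tfrac12\|\lambda PX_w\|_2^2-\tfrac12\lambda^2S(w).
$$
By Lemma 5.3,
$$
\lambda PX_w=\tau^HD(\zeta)Q_0+\tau^{-H}Q(\tau\cdot\zeta).
$$
The functions $h^{-H}\mathbb EX_{z_0+h\cdot\xi}$ and $h^{-2H}S(z_0+h\cdot\xi)$ are tame, and are $O([\xi])$ and $O([\xi]^2)$, respectively. By Step 2, $f$ is expandable with $f_0=0$. Its real part is deterministic and hence bounded on $\mathcal N$. Thus $e^f$ is expandable with constant term $1$.

*Step 4: integration.* Since $\beta+2H=2$, we have $dw=\delta^{d+H}\delta^{\beta+H}d\zeta$. By homogeneity,
$$
\begin{aligned}
\delta^{d+H}\sum_zG(z-w)\nabla_z={}&-iG(-\zeta)+h^H\tau^HG(-\zeta)\partial_{z_0}\\
&+h^H\tau^{d+H}\sum_{z\ne z_0}G(n_z-\tau\cdot\zeta)\partial_z.
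\end{aligned}
$$
The same identity holds with $(G^\gamma,\beta)$ in place of $(G,d)$. In each, only the first term carries no positive power of $\tau$.

Apply the product of these two operators to $F$, multiply by $e^{-D/2}e^f$, and expand to order $J$. By (2.2), the $L^2$ norms of the derivatives of $F$ of order at most two, evaluated at $U$, sum to at most $Ch^{-A'}$. The expected remainder is therefore bounded by $C_Jh^{-A'}\tau^J\langle\zeta\rangle^J\Omega(\zeta)$, where
$$
\Omega(\zeta)=(1+G(-\zeta))(1+G^\gamma(-\zeta))e^{-D(\zeta)/2}.
$$
Every power of $\langle\zeta\rangle$ is integrable against $\Omega$. This follows from $\int p_t=1$, $\gamma_t\le Ct^{-\beta/2}$ with $\beta<2$, and $D(\zeta)\ge c[\zeta]^{2H}$.

Outside $\mathcal N$ we have $1\le(\tau\langle\zeta\rangle^2)^J$. Extending the integrals of the coefficients to $\mathbb R^{d+1}$ thus costs another $O(h^{-A'}\tau^J)$ and makes them independent of $\tau$. Together with Step 1, we obtain
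$$
R(\lambda)=-\theta\,\mathbb EF(U)+\sum_{a\in\mathcal E,\ 0<a<J}\tilde r_a(h)\tau^a+O(h^{-A'}\tau^J+h),
$$
where
$$
\theta=\frac12\int G(-\zeta)G^\gamma(-\zeta)e^{-D(\zeta)/2}d\zeta.
$$
Choose $J\ge(A'+1)/\nu$, and note that $\tau^a=h^{-a}\lambda^{-a/H}$. $\square$

### 5.5. Proof of part (ii)

We take a high order difference shortly after $t_0$, so that it depends little on $\mathcal F_{t_0}$. Let $\Delta_hf(x)=f(x+he_1)-f(x)$. Fix $\nu\in(0,1)$ and an integer $n\ge1$, and set $N=\lceil h^{-\nu}\rceil$. Define
$$
X=\Delta_h^nu(x_0,t_0+Nh^2),\qquad v_h=\int_0^{Nh^2}\|\Delta_h^np_r\|_\gamma^2\,dr,\qquad\Phi_h=X^2/v_h.
$$
Scaling gives $v_h\ge ch^{2H}$, so this family is $0$-regular.

For $r\ge h^2$ we have $|\Delta_h^np_r|\le C(h/\sqrt r)^np_{Cr}$. For $r<h^2$ we bound the $n+1$ translates of $p_r$ separately. Consequently, for $j=0,1$,
$$
\int_0^{Nh^2}\big\||x|^{jH}|\Delta_h^np_r|\big\|_\gamma^2\,dr\le C(Nh^2)^{jH}h^{2H},\qquad
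\int_{Nh^2}^\infty\big\||\Delta_h^np_r|\big\|_\gamma^2\,dr\le Ch^{2H}N^{H-n}.
$$

Apply (4.3). The contribution of $\bar u$ to $X^-$ is $O(h^n)$. By (4.1) and the second bound,
$$
\|(X^-)^2\|_p/v_h\le C(N^{H-n}+h^{2n-2H}).
$$
In the integral in (4.3), replace $\sigma(u(x,r))\sigma(u(x',r))$ by $\sigma^2(Y)$. The integral becomes $v_h\sigma^2(Y)$. By Lemma 4.1, the first bound and Cauchy–Schwarz, the replacement costs at most $Cv_h(Nh^2)^{H/2}$ in $L^p$. Hence
$$
\mathcal R_p(\Phi_h)\le C\big(h^{H(1-\nu/2)}+h^{\nu(n-H)}\big).
$$
Take $\nu$ small and then $n$ large. $\square$

## 6. Proofs of Theorems 2.4 and 2.5

Throughout this section $h\le\varepsilon$, both are small, and $\iota=h/\sqrt\varepsilon\le\sqrt\varepsilon$.

### 6.1. A representation of the predictor

Put $K_h=L^hG$. This kernel vanishes for $t\le-h^2$, and
$$
\int|x|^a|K_h(x,t)|\,dx\le Ch(h^2+|t|)^{(a-3)/2},\qquad a\in\{0,2\}. \tag{6.1}
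$$
For $|t|\le h^2$, this follows by estimating each term of $L^hG$. For $t>h^2$, Taylor's formula and $LG=0$ give $|K_h(\cdot,t)|\le Cht^{-3/2}p_{Ct}$.

Define
$$
k_h=\int_{\mathbb R}K_h(\cdot,t)\,dt,\qquad k_h^-=\int_{-h^2}^0K_h(\cdot,t)\,dt,\qquad \chi=\frac{\|1_B*k_h\|_\gamma^2}{\|1_B*k_h^-\|_\gamma^2}-1.
$$
By scaling, $\chi$ depends only on $h/\varepsilon$. Since $k_h^-=\int_0^1p_{sh^2}\,ds$, the denominator is comparable to $\|1_B\|_\gamma^2$. In particular, $\chi$ is bounded.

**Proposition 6.1.** *There is a deterministic signed measure $\Pi(dx,dx',dr)$, symmetric in $x,x'$ and supported in $t_0\le r\le t_0+2\varepsilon$, such that, uniformly over $\Sigma$,*
$$
\widehat\sigma^2_{\varepsilon,h}=\int\mathbb E\big[\sigma(u(x,r))\sigma(u(x',r))\mid Y\big]\,d\Pi+O_{L^p}(\iota). \tag{6.2}
$$
*Its time marginal is within $C\iota$, in total variation, of $1+\chi$ times the uniform law on $[t_0,t_0+\varepsilon]$. Moreover,*
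$$
\int|x-x_0|^a\,d|\Pi|\le C\varepsilon^{3a/4},\qquad0\le a\le2. \tag{6.3}
$$

*Proof.* By the stochastic Fubini theorem, $\Phi_{\varepsilon,h}=\widetilde m^{-2}(\int\varphi\,\sigma(u)\,dW)^2$, where
$$
\varphi(x,r)=\int_B\int_{t_0-r}^{t_0+\varepsilon-r}K_h(y-x,t)\,dt\,dy.
$$
This function vanishes for $r>t_0+\varepsilon+h^2$.

Let $\varphi_*(x)=\int_Bk_h(y-x)\,dy$, and let $\ell(r)$ be the distance from $r$ to $\{t_0,t_0+\varepsilon\}$. The difference $\varphi(\cdot,r)-1_{[t_0,t_0+\varepsilon]}(r)\varphi_*$ involves $K_h(\cdot,t)$ only for $|t|\ge\ell(r)$. By (6.1),
$$
\big\|\,|\varphi(\cdot,r)-1_{[t_0,t_0+\varepsilon]}(r)\varphi_*|\,\big\|_\gamma\le C\|1_B\|_\gamma\,h(h^2+\ell(r))^{-1/2}. \tag{6.4}
$$
The factor $h(h^2+\ell(r))^{-1/2}$ is at most one, and its integral over $[t_0,t_0+2\varepsilon]$ is $O(\varepsilon\iota)$.

Replacing $K_h$ by $K_h1_{t<0}$ in $\varphi$ gives the kernel defining $\widetilde m^2$, which vanishes for $r<t_0$. The same estimate therefore yields
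$$
\widetilde m^2=\varepsilon\|1_B*k_h^-\|_\gamma^2\,(1+O(\iota)).
$$

Apply (4.3), and set
$$
d\Pi=\widetilde m^{-2}1_{r\ge t_0}\,\varphi(x,r)\varphi(x',r)\gamma(x-x')\,dx\,dx'\,dr.
$$
By (4.1) and (6.4), the noise before $t_0$ contributes at most $Ch^2\log(1/h)/\varepsilon\le C\iota$ in $L^p$. This proves (6.2). The statement on the time marginal also follows from (6.4).

For $r\ge t_0$, (6.1) gives $\|\,|\varphi(\cdot,r)|\,\|_\gamma\le C\|1_B\|_\gamma$ and
$$
\big\||x-x_0|^2|\varphi(\cdot,r)|\big\|_\gamma\le C\|1_B\|_\gamma(\varepsilon^2+h\sqrt\varepsilon).
$$
Cauchy–Schwarz proves (6.3) for $a=0$ and $a=2$. Hölder's inequality gives the other cases. $\square$

### 6.2. The normalization error

**Proposition 6.2.** *As $h/\varepsilon\to0$, we have $\chi\sim c_1\omega(h/\varepsilon)$ with $c_1=c_1(d,\beta)>0$.*

*Proof.* Let $V=V_1+V_2$, with $V_1,V_2$ independent and uniform on $[0,1]$. For $\xi\ne0$, the time difference in $\hat K_1(\xi,t)$ integrates to zero over $t\in\mathbb R$. For a unit vector $v$ and $\rho>0$, it follows that
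$$
\hat k_1(\rho v)=-\rho^{-2}\sum_j(e^{i\rho v_j}-1)^2=\mathbb Ee^{i\rho Z},\qquad|\hat k_1^-(\rho v)|^2=\mathbb Ee^{-\rho^2V/2}.
$$
Here $Z=v_IV$, where $I$ is independent of $V$ and $\mathbb P(I=j)=v_j^2$.

Thus $|\hat k_1(\rho v)|^2\ge1-\rho^2\operatorname{Var}Z$, with equality up to $O(\rho^4)$. We have $\operatorname{Var}Z=\frac76\sum_jv_j^4-(\sum_jv_j^3)^2$. Its spherical average is
$$
b_d=\frac7{2(d+2)}-\frac{15}{(d+2)(d+4)}=\frac{7d-2}{2(d+2)(d+4)}<\frac12.
$$
Let $\Lambda(\rho)$ be the spherical average of $|\hat k_1|^2-|\hat k_1^-|^2$. It is bounded, and
$$
\Lambda(\rho)=(\tfrac12-b_d)\rho^2+O(\rho^4).
$$

Write $r=h/\varepsilon$. Since $\|1_B*k_h^-\|_\gamma/\|1_B\|_\gamma\to1$, Plancherel's theorem gives
$$
\chi=(c+o(1))\int_0^\infty J_{d/2}(\rho)^2\,\Lambda(r\rho)\,\rho^{-\alpha}\,d\rho,\qquad c>0.
$$
The Bessel function satisfies $J_{d/2}(\rho)^2\le C\min(\rho^d,\rho^{-1})$ and
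$$
\pi\rho J_{d/2}(\rho)^2=1+\cos\big(2\rho-(d+1)\pi/2\big)+O(1/\rho),\qquad\rho\to\infty.
$$
If $\alpha>2$, dominated convergence shows that the integral is asymptotic to a positive multiple of $r^2$. If $\alpha=2$, splitting at $1$ and $1/r$ shows that it equals $\pi^{-1}(\frac12-b_d)r^2\log(1/r)+O(r^2)$.

If $\alpha<2$, a change of variables and the Riemann–Lebesgue lemma show that it equals
$$
\frac{r^\alpha}\pi\Big(\int_0^\infty\Lambda(\rho)\rho^{-1-\alpha}d\rho+o(1)\Big).
$$
In this case $d\le2$, so $b_d\le\frac14$. Consequently,
$$
\Lambda(\rho)\ge1-\mathbb Ee^{-\rho^2V/2}-\min(1,\rho^2/4).
$$
Integrating gives
$$
\int_0^\infty\Lambda(\rho)\rho^{-1-\alpha}d\rho\ge\frac{2^{-\alpha}}{\alpha(1-\alpha/2)}\Big(\Gamma(2-\alpha/2)\,\mathbb E(2V)^{\alpha/2}-1\Big).
$$
Since $\sqrt{2V}\ge\sqrt{V_1}+\sqrt{V_2}$ and $\alpha\ge1$, Jensen's inequality gives $\mathbb E(2V)^{\alpha/2}\ge4/3$. Euler's function satisfies $\Gamma>0.88$ on $(0,\infty)$, so the right-hand side is positive. $\square$

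### 6.3. Proof of Theorem 2.4

By Lemma 4.1 and (6.3), replacing $x,x'$ by $x_0$ in (6.2) costs $O_{L^p}(\varepsilon^{3H/4})$. Also $\iota=o(\varepsilon^{H/2})$. With $w_s=(x_0,t_0+s)$, we obtain, uniformly over $\Sigma$,
$$
\widehat\sigma^2_{\varepsilon,h}-g(Y)=\frac1\varepsilon\int_0^\varepsilon\mathbb E[g(u(w_s))-g(Y)\mid Y]\,ds+O_{L^p}(|\chi|)+o_{L^p}(\varepsilon^{H/2}). \tag{6.5}
$$
Lemma 4.1 and Proposition 6.2 give the upper bound.

For the lower bound, first take $\sigma\equiv1$. Proposition 6.1 gives
$$
\mathcal R_1(\Phi_{\varepsilon,h})\ge|\chi|-C\iota. \tag{6.6}
$$

Next take (5.1) with $\lambda=\varepsilon^{-H/2}$ and a fixed small $\eta>0$. By (5.3), $\|\lambda(u-U)\|_2\le C\eta$. The average over the two phases of
$$
\mathbb E\big[\cos(\lambda Y+\vartheta)\big(g(u(w_s))-g(Y)\big)\big]
$$
is therefore
$$
\frac\eta\lambda\big(\mathbb E\cos(\lambda X_{w_s})-1+O(\eta)\big)+O(\lambda^{-2}).
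$$
By (4.6), $\mathbb E\cos(\lambda X_{w_s})\le\exp(-c(s/\varepsilon)^H)$. If $\eta$ is small enough, testing (6.5) against $\cos(\lambda Y+\vartheta)$ gives
$$
\mathcal R_1(\Phi_{\varepsilon,h})\ge c\varepsilon^{H/2}-C|\chi|.
$$
Add a sufficiently large multiple of (6.6), and use $\iota=o(\varepsilon^{H/2})$ and Proposition 6.2. $\square$

### 6.4. Proof of Theorem 2.5

The proof rests on a two-point expansion. In it we freeze the coefficient at a slightly earlier time, as in [6, 12].

**Lemma 6.3.** *Under the assumptions of Theorem 2.5, as $w=(x,t)\to z_0$ with $t\ge t_0$,*
$$
\mathbb E\big[f(Y)\big(g(u(w))-g(Y)\big)\big]=-\tfrac12D(w-z_0)\,\mathbb E[(f'gg')(Y)]+o([w-z_0]^{2H}).
$$

*Proof.* Write $\ell=[w-z_0]$ and $Y'=u(w)$, and let $\Psi$ be a primitive of $fg'$. Then
$$
f(Y)(g(Y')-g(Y))=\Psi(Y')-\Psi(Y)-\int_Y^{Y'}(f(v)-f(Y))g'(v)\,dv. \tag{6.7}
$$
Since $u_0$ is constant, translation and parabolic scaling show that $Y'$ has the law of $\tilde u(z_0)$, where $\tilde u$ solves (2.1) with coefficient $(t/t_0)^{H/2}\sigma$. By (4.1) and Gronwall's lemma, $\|\tilde u(z_0)-Y\|_2\le C(t-t_0)$. As $\Psi'$ has linear growth,
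$$
\mathbb E\Psi(Y')-\mathbb E\Psi(Y)=O(\ell^2).
$$

Put $z_1=(x_0,t_0-\ell)$ and
$$
Z=\int_{r>t_0-\ell}\big(G(w-\cdot)-G(z_0-\cdot)\big)\,dW.
$$
By (4.1) and (4.2), the noise before $t_0-\ell$ contributes $O_{L^q}(\ell^{(1+H)/2})$ to both $Y'-Y$ and $X_w$. After that time, Lemma 4.1 gives
$$
\|\sigma(u(y,r))-\sigma(u(z_1))\|_q\le C(\sqrt\ell+|y-x_0|)^H.
$$
The Gaussian bounds in the proof of Lemma 4.1 absorb this weight at the cost of a factor $C\ell^{H/2}$. Hence
$$
Y'-Y=\sigma(u(z_1))Z+o_{L^q}(\ell^H),\qquad\mathbb EZ^2=D(w-z_0)+o(\ell^{2H}).
$$

By continuity of $f',g'$ and the moment bounds, the integral in (6.7) equals
$$
\tfrac12(f'g')(u(z_1))(Y'-Y)^2+o_{L^1}(\ell^{2H}).
$$
The variable $Z$ is independent of $u(z_1)$, and $\mathbb E[(f'gg')(u(z_1))]\to\mathbb E[(f'gg')(Y)]$. Taking expectations proves the lemma. $\square$

*Proof of Theorem 2.5.* First note that
$$
\iota=\varepsilon^{(1-H)/2}\,\varepsilon^{H/2}\,(h/\varepsilon)\le\varepsilon^{(1-H)/2}\big(\varepsilon^H+(h/\varepsilon)^2\big)=o\big(\varepsilon^H+\omega(h/\varepsilon)\big).
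$$
Use $ab=\frac12(a^2+b^2)-\frac12(a-b)^2$ in (6.2). By Lemma 4.1, (6.3) and the symmetry of $\Pi$,
$$
\mathbb E[f(Y)\widehat\sigma^2_{\varepsilon,h}]=\int\mathbb E[f(Y)g(u(x,r))]\,d\Pi+O(\varepsilon^{3H/2}+\iota).
$$

Apply Lemma 6.3 with $w=(x,r)$. Its left-hand side is bounded. For every $\eta>0$, its remainder is therefore at most $\eta[w-z_0]^{2H}+C_\eta[w-z_0]^2$ on the whole support of $\Pi$. Since $\int[w-z_0]^2d|\Pi|\le C\varepsilon$, the remainder integrates to $o(\varepsilon^H)$.

By Proposition 6.1 and (4.4),
$$
\int d\Pi=1+\chi+O(\iota),\qquad\int D(w-z_0)\,d\Pi=\frac{\gamma_1(0)}{H(1+H)}\,\varepsilon^H(1+o(1)).
$$
Together with Proposition 6.2, this proves (2.3) with $c_2=\gamma_1(0)/(2H(1+H))$.

Finally, suppose that $\mathbb P(g'(Y)\ne0)>0$. Since $g'=2\sigma\sigma'$, the variable $(gg')(Y)$ is not almost surely zero. Hence $\mathbb E[(f'gg')(Y)]\ne0$ for some $f$ with $f'\in C_c(\mathbb R)$. Subtracting a constant from $f$, we may also assume $\mathbb E[(fg)(Y)]=0$. Apply (2.3) to this $f$ and to $f\equiv1$, and add the two resulting lower bounds for $\|\widehat\sigma^2_{\varepsilon,h}-g(Y)\|_1$. $\square$
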